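# Sharp bounds on the mean time headway of PD-controlled string stable platoons under packet losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear predecessor-following platoon of Maass, Vargas, Peters and Yuz. Its vehicles share a drive-line constant $\tau$ and a PD controller, and they hold the last packet received. Transmissions form a Poisson process of rate $\lambda$ and succeed with probability $\alpha$. We let the time headway vary along the platoon and ask how small its mean can be under $\mathcal L_2$ string stability in expectation. For fixed gains and $\alpha\lambda\to\infty$, the infimum has order $(\alpha\lambda)^{-1/2}$ with a common headway and order $(\alpha\lambda)^{-1}$ with unequal headways. We find both leading constants. When the common gains are also optimised and $\alpha\lambda\tau\ge 1/2$, the infimum is exactly $\min\{\tau,\eta/(\alpha\lambda)\}$, where $\eta=\min_{z>0}z/\ln(1+z^2)\approx1.2426$.

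**Index Terms:** Vehicle platooning, stochastic string stability, packet dropouts, fundamental limitations.

## I. Introduction

The road capacity offered by cooperative adaptive cruise control (CACC) depends on the time headways of the vehicles, and the need for string stability limits how short these can be. With perfect communication, the scheme of [2] is string stable at every positive headway. Packet losses remove this freedom. For Poisson transmissions and a common headway $h$, the authors of [1] give the sufficient condition $\alpha\lambda>\overline\gamma_x+1/h$, where $\overline\gamma_x$ is an $h$-dependent gain of the network-free platoon. They give no converse, and they list heterogeneous platoons as future work.

Related designs and headway conditions are available for packet losses [3], [4] and for communication delays [5], [6]. Limitations of deterministic heterogeneous strings are studied in [7]. Our question is how far the trade-off of [1] can be improved while keeping its sensors, packets, hold and control structure. Since capacity is governed by the *mean* headway, that is the quantity we minimise.

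The idea of spacing vehicles unevenly is not new. Tight groups separated by long gaps go back to automated highway studies [8], and [9] gives sufficient conditions for groups whose leader keeps a time gap while the followers keep a constant distance. Balancing amplifying vehicles against attenuating ones underlies head-to-tail stability [10] and mixed-traffic stabilisation [11]. The closest work is [12], which maximises throughput under a stability constraint that is quadratic in the time gaps. There, a single buffer vehicle is optimal. In our problem, the damping from a long gap grows only logarithmically, all frequencies must be considered, and the random errors inside each group must be kept under control.

Let $\mu=\alpha\lambda$. For the linear platoon of [1] in which only the reference acceleration is transmitted, our contributions are as follows.

(i) For any fixed stabilising PD gains, we find the leading term, as $\mu\to\infty$, of the least mean headway that allows $\mathcal L_2$ string stability in expectation. It has order $1/\mu$ and is approached with only two headway values. The least common headway has order $1/\sqrt\mu$, so no refinement of the homogeneous analysis can give the same improvement.

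(ii) When $\mu\tau\ge1/2$, we show that the infimum over all common gains and all headway sequences equals $\min\{\tau,\eta/\mu\}$. This formula is not asymptotic. A common headway must be at least $\min\{\tau,\sqrt{2\tau/\mu}\}$, whatever the gains.

(iii) The results allow any dependence between the losses of different links at the same instant. The lower bounds hold for every $p\in[1,\infty]$, while the constructions are for $p=2$.

The proofs do not use the sufficient conditions of [1].

**Notation:** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A signal and its Laplace transform share one symbol, and $\|\cdot\|$ is the $\mathcal L_2[0,\infty)$ norm, or equivalently the $\mathcal H_2$ norm. We set $\sigma(s)=s/(1+s)$. The letter $C$ denotes positive constants that may change between lines and never depend on the platoon length.

## II. Problem setting

### A. Platoon description

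Vehicle $i\in\{1,\dots,N\}$ has headway $h_i>0$. Its state $x_i=(\xi_i,v_i,a_i,u_i)$ consists of spacing error, velocity, acceleration and reference acceleration, and obeys

$$
\begin{aligned}
\dot\xi_i&=v_{i-1}-v_i-h_ia_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=u_i-a_i,\\
h_i\dot u_i&=-u_i+k_p\xi_i+k_d\dot\xi_i+\hat u_{i-1}.
\end{aligned}\tag{1}
$$

Here $\tau>0$, and $\hat u_{i-1}$ is the last received value of $u_{i-1}$. The external input $w=(v_0,u_0)$ is deterministic, and $\hat u_0=u_0$. Throughout, the gains are *admissible*, meaning that $k_p>0$ and $\kappa:=k_d-k_p\tau>0$. Define

$$
\Delta(s)=\tau s^3+s^2+k_ds+k_p,\qquad T(s)=\frac{k_ds+k_p}{\Delta(s)},\qquad S=1-T.
$$

Admissibility says that $\Delta$ is Hurwitz. The characteristic polynomial of vehicle $i$ is proportional to $(1+h_is)\Delta(s)$.

Let $e_i=\hat u_i-u_i$. Differentiating the first equation of (1) twice gives

$$
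\Delta(d/dt)\,\xi_i=-e_{i-1},\qquad i\ge2. \tag{2}
$$

### B. String stability notion

We fix an infinite sequence $(h_i)$, and the platoon of length $N$ uses its first $N$ terms. Write $\mathbf x=(x_1,\dots,x_N)$ and $\mathbf e=(e_1,\dots,e_{N-1})$.

**Definition 1** ([1]). The platoon is *$\mathcal L_p$ string stable in expectation* if there are $K,\gamma\ge0$ such that

$$
\mathbf E\{\|x_i\|_{\mathcal L_p[0,t]}\}\le K|\mathbf x(0)|+\gamma\|w\|_{\mathcal L_p[0,t]}
$$

for all $N\ge2$, $i\le N$, $t\ge0$, $\mathbf x(0)$ and $w\in\mathcal L_p$. □

### C. Main objectives

The mean headway is

$$
\bar h=\liminf_{N\to\infty}\frac1N\sum_{i=1}^Nh_i .
$$

For given gains and a given channel, let $h^\star$ be the infimum of $\bar h$ over all sequences that satisfy Definition 1 with $p=2$. Let $h^{\rm com}$ be the same infimum over constant sequences. We study these two quantities, first at fixed gains and then with the gains optimised.

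## III. Inter-vehicle wireless communication

### A. Transmission instants and packet losses

**Assumption 1.** The transmission instants $t_k$ form a Poisson process of rate $\lambda$. The vectors $\theta(k)\in\{0,1\}^{N-1}$ are i.i.d. and independent of this process, with $\mathbb P\{\theta_i(k)=1\}=\alpha\in(0,1]$ for every $i$. If $\theta_i(k)=1$, then $\hat u_i(t_k^+)=u_i(t_k)$. At all other times $\hat u_i$ is held constant. Initially, $\hat u_i(0)=u_i(0)$. □

This assumption is in force throughout. Equal headways and equal components of $\theta(k)$ give the system $\mathcal H_1$ of [1] under its sampled-data protocol.

### B. The averaged platoon

Let $m_i(t)$ be the number of receptions on link $i$ up to time $t$, minus $\mu t$. This is a martingale, and

$$
d\hat u_i=-\mu e_i\,dt-e_i(t^-)\,dm_i .
$$

Deleting the last term defines the *averaged platoon*. It is linear, time invariant and block triangular, and it is stable for each $N$.

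Each $\hat u_i(t)$ is a past value of $u_i$. Gronwall's inequality therefore bounds all signals deterministically on finite intervals. It follows that the mean of the true state solves the averaged equations. Variation of constants also gives

$$
\mathbf e(t)=\bar{\mathbf e}(t)-\int_0^t\phi(t-r)\operatorname{diag}(\mathbf e(r^-))\,d\mathbf m(r). \tag{3}
$$

Here $\bar{\mathbf e}=\mathbf E\{\mathbf e\}$, and $\phi(t)c$ is the error vector of the averaged platoon when $w=0$, $\mathbf x(0)=0$ and $\hat u_i(0)=c_i$.

By (1) and (2), whenever $\mathbf x(0)=0$ and $\hat u_i(0)=c_i$, the averaged platoon satisfies

$$
e_i=\frac{c_i-su_i}{s+\mu},\qquad (1+h_{i+1}s)u_{i+1}=u_i+Se_i=\Lambda u_i+\frac{Sc_i}{s+\mu}, \tag{4}
$$

where $\Lambda=(\mu+sT)/(s+\mu)$. Thus the transform $\Phi$ of $\phi$ is lower triangular, with

$$
\Phi_{ii}=\frac1{s+\mu},\qquad 
\Phi_{il}=-\frac{sS\,\Lambda^{i-l-1}}{(s+\mu)^2}\prod_{n=l+1}^{i}\frac1{1+h_ns}\quad(i>l). \tag{5}
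$$

Direct calculation yields

$$
I(\omega):=\operatorname{Im}S(j\omega)=\frac{\kappa\omega^3}{|\Delta(j\omega)|^2},\qquad
|\Lambda(j\omega)|^2-1=\frac{2\mu\omega I+\omega^2(|T|^2-1)}{\mu^2+\omega^2}. \tag{6}
$$

In particular,

$$
|\Lambda(j\omega)|^2-1\le \frac{2\omega I(\omega)}{\mu}+\frac{\omega^2|T(j\omega)|^2}{\mu^2}. \tag{7}
$$

## IV. String stability: general conditions

The function $z/\ln(1+z^2)$ has a unique positive minimiser $z_*$. The number $Y=\ln(1+z_*^2)$ is the positive solution of $Y=2(1-e^{-Y})$, and

$$
Y\approx1.5936,\qquad z_*\approx1.9803,\qquad \eta=z_*/Y\approx1.2426 .
$$

Set $\Psi(z)=z/\eta$ for $0\le z\le z_*$, and $\Psi(z)=\ln(1+z^2)$ for $z\ge z_*$. This function is strictly increasing and concave, and

$$
\ln(1+z^2)\le\Psi(z)\le z/\eta .
$$

**Proposition 1.** Suppose that Definition 1 holds for some $p\in[1,\infty]$. Then

$$
\ln|\Lambda(j\omega)|^2\le\Psi(\bar h\omega)\qquad\text{for all }\omega>0.
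$$

If $h_i\equiv h$, then moreover $|\Lambda(j\omega)|^2\le1+h^2\omega^2$.

**Proof:** See Appendix A. ∎

For sufficiency we must also control the stochastic integral in (3). We treat it as multiplicative noise around the mean system, as is done for fading channels in [13].

**Proposition 2.** Let $(h_i)$ have period $M$, and let $G=\Lambda^M\prod_{i=1}^M(1+h_is)^{-1}$. Suppose that the following hold, with constants independent of $N$.

(i) There is $\nu>0$ such that $1-|G(j\omega)|\ge\nu|\sigma(j\omega)|^2$ for all $\omega$.

(ii) There are $\varrho\in(0,1)$ and weights $g_i\in[1/C,1]$ such that, with $|c|_g^2=\sum_ig_ic_i^2$,

$$
\mu\int_0^\infty|\phi(t)c|_g^2\,dt\le\varrho^2|c|_g^2\qquad\text{for all }c .
$$

Then the platoon is $\mathcal L_2$ string stable in expectation.

**Proof:** See Appendix B. ∎

## V. Explicit headway bounds

By (6), when $\mu$ is large each link adds about $2\omega I(\omega)/\mu$ to the logarithm of the squared gain. A headway $h$ subtracts $\ln(1+h^2\omega^2)$. Per unit of headway, this damping is greatest at $h=z_*/\omega$, and it is very weak for small $h$. This suggests giving almost all of the headway to a few vehicles.

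**Proposition 3.** Fix $J,\omega_0,\beta>0$ and $\varepsilon\in(0,1/32]$. Suppose that, for all $s=j\omega$ with $\omega>0$,

$$
I(\omega)\le\frac{2J\omega_0\omega}{\omega^2+\omega_0^2},\qquad |(1+s)T|\le\beta,\qquad |S|\le\beta|\sigma|^2 . \tag{8}
$$

Choose

$$
H=\frac{z_*}{\omega_0},\qquad M=\left\lfloor\frac{(1-\varepsilon)\mu H}{2\eta J}\right\rfloor,\qquad
h_i=\begin{cases}H,& i\equiv1 \pmod M,\\ \varepsilon/\mu,&\text{otherwise.}\end{cases} \tag{9}
$$

There is $\mu_0$, depending only on $(J,\omega_0,\beta,\varepsilon)$, such that the platoon is $\mathcal L_2$ string stable in expectation whenever $\mu\ge\mu_0$. Its mean headway is at most $H/M+\varepsilon/\mu$.

**Proof:** See Appendix C. ∎

The first main result shows that these two-valued designs are asymptotically optimal among all headway sequences.

**Theorem 1.** Fix $\tau$ and admissible gains. Let $I_0=\max_{\omega>0}I(\omega)$ and $I_1=\max_{\omega>0}I(\omega)/\omega$. As $\mu\to\infty$,

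$$
h^\star=\frac{2\eta I_0+o(1)}{\mu},\qquad h^{\rm com}=\sqrt{\frac{2I_1+o(1)}{\mu}} .
$$

**Proof:** See Appendix D. ∎

Retuning the controller changes $I_0$ and $I_1$. The second main result gives the limits of retuning at a fixed rate.

**Theorem 2.** Fix $\tau,\mu>0$, and take the infima below over all admissible gains.

(i) If $\mu\tau\ge1/2$, then

$$
\inf_{k_p,k_d}h^\star=\min\Big\{\tau,\frac{\eta}{\mu}\Big\}.
$$

The inequality "$\le$" holds for all $\mu\tau>0$.

(ii) For all $\mu\tau>0$,

$$
\min\Big\{\tau,\sqrt{2\tau/\mu}\Big\}\le\inf_{k_p,k_d}h^{\rm com}\le\tau .
$$

**Proof:** See Appendix E. ∎

With optimised gains, unequal headways therefore save nothing when $1/2\le\mu\tau\le\eta$. They are strictly better when $\mu\tau>\eta$, and the ratio of the two infima is at least $\sqrt{2\mu\tau}/\eta$ once $\mu\tau\ge2$.

**Remark 1.** The construction uses the fact that Definition 1 asks for a gain bound that is uniform in $N$. Disturbances may grow inside a group before the next long gap attenuates them. Like the definition itself, our results do not address collision avoidance. □

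**Remark 2.** In the proof of Theorem 2, the value $\tau$ is approached with $k_d\to\infty$. The value $\eta/\mu$ is approached with small gains, long groups and long separating gaps. We do not claim that $K$ and $\gamma$ stay bounded in these limits. □

## VI. Numerical example

Take the parameters of [1], namely $k_p=0.2$, $k_d=0.7$ and $\tau=0.1$. Then $I_0\approx0.804$, attained at $\omega\approx0.653$, and $I_1\approx1.47$. The leading terms in Theorem 1 are

$$
h^\star\approx\frac{2.00}{\alpha\lambda},\qquad h^{\rm com}\approx\frac{1.72}{\sqrt{\alpha\lambda}} .
$$

The limiting design has groups of about $1.52\,\alpha\lambda$ vehicles, separated by headways of about $3.03$ s. These values are asymptotic and do not certify a particular finite rate.

Theorem 2 does apply at finite rates. Let $\lambda=10$ and $\alpha=0.5$. For $\tau=0.1$, the infimum over gains and headways is exactly $0.1$ s. For a slower drive line with $\tau=0.5$, it is $\eta/5\approx0.249$ s, whereas no admissible gains allow a common headway below $0.447$ s.

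## VII. Conclusion

For the linear platoon of [1] with fixed gains and a high packet rate, a common headway must follow a square-root law in the mean time between receptions. Unequal headways replace it by a linear law, whose optimal constant we have determined. With optimised gains, we found the least mean headway exactly for $\alpha\lambda\tau\ge1/2$. Its value for $\alpha\lambda\tau<1/2$ remains open, as do the exact optimal common headway for $\alpha\lambda\tau>2$ and matching constructions for $p\ne2$.

## Appendix

### A. Proof of Proposition 1

Let $\mathbf x(0)=0$. Choose a smooth $v_0$ that vanishes near $t=0$ and equals $\cos\omega t$ for $t\ge1$, and put $u_0=\dot v_0+\tau\ddot v_0$. Then (2) also holds for $i=1$, with $e_0=0$. Hence $\xi_1=0$ and $u_1=u_0/(1+h_1s)$. By (4),

$$
\mathbf E\{u_N\}=\Lambda^{N-1}\prod_{i=1}^N(1+h_is)^{-1}u_0 .
$$

Convexity of the norm gives $\|\mathbf E\{u_N\}\|_{\mathcal L_p[0,t]}\le\gamma\|w\|_{\mathcal L_p[0,t]}$. Letting $t\to\infty$ bounds the steady-state amplitude of $\mathbf E\{u_N\}$ independently of $N$. Thus, for fixed $\omega$,

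$$
(N-1)\ln|\Lambda(j\omega)|^2\le\sum_{i=1}^N\ln(1+h_i^2\omega^2)+C\le N\Psi\Big(\frac{\omega}{N}\sum_{i=1}^Nh_i\Big)+C .
$$

Dividing by $N$ and taking the lower limit proves both claims. ∎

### B. Proof of Proposition 2

We first bound a general recursion. The second half of the argument adapts the proof of Littlewood's subordination principle [14].

**Lemma 1.** Let the functions $G_b$ belong to a fixed finite set of stable, proper, real rational functions satisfying condition (i). Suppose that

$$
U_b=G_bU_{b-1}+\frac{r_b}{1+s}+\sigma V_b,\qquad b\ge1,
$$

where $r_b\in\mathbb R$ and $U_0,V_b$ are real $\mathcal L_2$ signals. Then

$$
\sup_b\|U_b\|^2+\sum_b\|\sigma U_b\|^2\le C\Big(\|U_0\|^2+\sum_br_b^2+\sum_b\|V_b\|^2\Big).
$$

*Proof.* By linearity, it suffices to treat two cases. First let all $r_b$ vanish. Convexity of the square gives, on the imaginary axis,

$$
|U_b|^2\le(1-\nu|\sigma|^2)|U_{b-1}|^2+|V_b|^2/\nu .
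$$

Integration and summation give the claim.

Now let $U_0$ and all $V_b$ vanish. The inner product of a signal $U$ with $1/(1+s)$ is the value $U(1)$ of its transform. Hence

$$
\|U_b\|^2\le\|U_{b-1}\|^2-\nu\|\sigma U_{b-1}\|^2+2r_bG_b(1)U_{b-1}(1)+r_b^2/2 .
$$

The maximum principle gives $\sup_b|G_b(1)|<1$. Since $U_b(1)=G_b(1)U_{b-1}(1)+r_b/2$, we obtain $\sum_bU_b(1)^2\le C\sum_br_b^2$. Summing the last display and applying the Cauchy–Schwarz inequality completes the proof. ∎

Any stable, strictly proper rational function $Q$ can be written as $Q(0)/(1+s)+\sigma V$, where $V=((1+s)Q-Q(0))/s\in\mathcal H_2$. Lemma 1 therefore covers forcing terms of this kind.

By causality, we may set $w$ to zero after the time $t$ in Definition 1 and work on $[0,\infty)$. Put $R_0=|\mathbf x(0)|+\|w\|$. Stability of the first vehicle gives $\|x_1\|\le CR_0$.

*Step 1: the mean error.* By (1) and (2), the mean signals satisfy

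$$
\bar u_i=\frac{\Lambda}{1+h_is}\bar u_{i-1}+Q_i,\qquad i\ge2.
$$

Each $Q_i$ is a linear combination of finitely many fixed, stable, strictly proper rational functions. Its coefficients are entries of $x_{i-1}(0)$ and $x_i(0)$.

Iterate over one period and apply Lemma 1 with $U_b=\bar u_{bM+1}$ and $G_b=G$. Every other vehicle lies fewer than $M$ steps behind one of these. Hence $\sum_i\|\sigma\bar u_i\|^2\le CR_0^2$. Since $\bar e_i=(u_i(0)-s\bar u_i)/(s+\mu)$, it follows that $\|\bar{\mathbf e}\|\le CR_0$.

*Step 2: the fluctuations.* Split the transmission instants according to the value $\chi$ of $\theta(k)$. This gives independent Poisson processes of rates $\lambda\pi_\chi$, where $\sum_\chi\pi_\chi\chi_i=\alpha$. By (3), the isometry for compensated Poisson integrals, and condition (ii),

$$
\begin{aligned}
\mathbf E\int_0^t|\mathbf e-\bar{\mathbf e}|_g^2
&\le\sum_\chi\lambda\pi_\chi\,\mathbf E\int_0^t\!\!\int_0^\infty|\phi(r')\operatorname{diag}(\chi)\mathbf e(r)|_g^2\,dr'dr\\
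&\le\varrho^2\,\mathbf E\int_0^t|\mathbf e|_g^2 .
\end{aligned}
$$

These integrals are finite. The triangle inequality gives $(\mathbf E\int_0^t|\mathbf e|_g^2)^{1/2}\le\|\bar{\mathbf e}\|/(1-\varrho)$. Letting $t\to\infty$, we obtain $\mathbf E\|\mathbf e\|^2\le CR_0^2$.

*Step 3: the states.* Along each path, (2) gives

$$
\sum_{i\ge2}\big(\|\xi_i\|^2+\|\dot\xi_i\|^2+\|\ddot\xi_i\|^2\big)\le C(R_0^2+\|\mathbf e\|^2).
$$

The first equation of (1) reads

$$
v_i=\frac{v_{i-1}-s\xi_i+\xi_i(0)+h_iv_i(0)}{1+h_is}.
$$

Lemma 1, applied with the functions $1/(1+h_is)$, yields $\sup_i\|v_i\|^2\le C(R_0^2+\|\mathbf e\|^2)$. The same bound follows for $a_i$ and $u_i$, $i\ge2$, from

$$
h_ia_i=v_{i-1}-v_i-\dot\xi_i,\qquad u_i=a_i+\frac{\tau}{h_i}(a_{i-1}-a_i-\ddot\xi_i).
$$

Thus $\mathbf E\|x_i\|^2\le CR_0^2$ for every $i$, and Jensen's inequality finishes the proof. ∎

### C. Proof of Proposition 3

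In this proof, constants depend only on $(J,\omega_0,\beta,\varepsilon)$, and $\mu$ is large in terms of these. Put $h=\varepsilon/\mu$ and $\Gamma=\Lambda/(1+hs)$. Note that $M\le C\mu$. We verify the two conditions of Proposition 2.

*Step 1: condition (i).* The function

$$
\frac{X}{\ln(1+X)}=\int_0^1(1+X)^r\,dr
$$

is concave for $X>0$. Since $2z_*^2/(1+z_*^2)=Y$, its tangent at $X=z_*^2$ is $(X+z_*^2)/(2Y)$. Taking $X=H^2\omega^2$ gives

$$
\ln(1+H^2\omega^2)\ge\frac{2Y\omega^2}{\omega^2+\omega_0^2}.
$$

Together with (8), this yields

$$
\omega I(\omega)\le\frac{\eta J}{H}\ln(1+H^2\omega^2),\qquad \omega^2|T|^2\le C\ln(1+H^2\omega^2).
$$

By (7) and (9),

$$
M\ln|\Lambda|^2\le(1-\varepsilon+C/\mu)\ln(1+H^2\omega^2).
$$

Therefore $|G|^2\le(1+H^2\omega^2)^{-\varepsilon/2}$ for large $\mu$, and

$$
1-|G(j\omega)|\ge|\sigma(j\omega)|^2/C. \tag{10}
$$

*Step 2: coupling between groups.* Divide the indices into groups $\{bM+1,\dots,bM+M\}$. Write $\Phi=\Phi^{\rm in}+\Phi^{\rm out}$, where $\Phi^{\rm in}$ is the block diagonal part.

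Suppose that $l$ has position $r$ in its group, and that $i$ has position $r'$ in the group $n\ge1$ places behind. Then (5) becomes

$$
\Phi_{il}=-\frac{sS}{(s+\mu)^2(1+Hs)}\;\Gamma^{r'-1}G^{n-1}\Gamma^{M-r}.
$$

Hence $\Phi^{\rm out}$ is a submatrix of the Kronecker product of a triangular Toeplitz matrix and a rank-one matrix. For $s=j\omega\ne0$,

$$
|\Phi^{\rm out}|\le\frac{|sS|}{|s+\mu|^2\,|1+Hs|\,(1-|G|)}\sum_{r=0}^{M-1}|\Gamma|^{2r}.
$$

By (8) and (10), the factor before the sum is at most $C/(\mu^2+\omega^2)$. Also,

$$
|\Gamma|^2\le(1+\beta/\mu)^2\frac{\mu^2}{\mu^2+\omega^2},
$$

so the sum is at most $C\min\{\mu,(\mu^2+\omega^2)/\omega^2\}$. Thus $|\Phi^{\rm out}|\le C\min\{\mu^{-1},\omega^{-2}\}$, and Parseval's identity gives

$$
\mu\|\Phi^{\rm out}c\|^2\le C\mu^{-1/2}|c|^2. \tag{11}
$$

*Step 3: one group.* Number the members of a group from $1$ to $n\le M$. By (4), the components of $\Phi^{\rm in}c$ in this group are the signals $e_i=\hat u_i-u_i$ of the system

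$$
u_1=0,\qquad \dot{\hat u}_i=-\mu e_i,\qquad d_i:=h\dot u_{i+1}=\hat u_i-Te_i-u_{i+1},
$$

with $\hat u_i(0)=c_i$ and $u_{i+1}(0)=0$. The auxiliary signal $u_{n+1}$ does not affect any $e_i$. All these signals decay exponentially. Integrating the derivatives of $\hat u_i^2$ and $u_{i+1}^2$ gives

$$
\|\hat u_i\|^2+\|e_i\|^2=\|u_i\|^2+\frac{c_i^2}{\mu},\qquad
\|u_{i+1}\|^2+\|d_i\|^2=\|\hat u_i-Te_i\|^2. \tag{12}
$$

Since $\mu e_i=c_i-s\hat u_i$, condition (8) implies $\|Te_i\|\le\beta(|c_i|+\|\hat u_i\|)/\mu$. By Young's inequality, there is $q=1+C/\mu$ such that, for large $\mu$,

$$
\|\hat u_i-Te_i\|^2\le q\|\hat u_i\|^2+\frac{\varepsilon c_i^2}{32\mu}. \tag{13}
$$

Next,

$$
d_i=\frac{h}{1+hs}\big(c_i-(\mu+sT)e_i\big).
$$

For $\mu\ge\beta$, this implies $|c_i|\sqrt{h/2}\le\|d_i\|+2\varepsilon\|e_i\|$. Hence

$$
\|d_i\|^2\ge\frac{\varepsilon c_i^2}{4\mu}-4\varepsilon^2\|e_i\|^2. \tag{14}
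$$

Combining (12)–(14), we obtain

$$
\|u_{i+1}\|^2+(q-4\varepsilon^2)\|e_i\|^2\le q\|u_i\|^2+\Big(q-\frac{7\varepsilon}{32}\Big)\frac{c_i^2}{\mu}.
$$

Multiply by $q^{-i}$ and sum over $i$. The terms in $u_i$ telescope. Using $\varepsilon\le1/32$ and $q\le2$, we find

$$
\mu\sum_iq^{-i}\|e_i\|^2\le\Big(1-\frac{\varepsilon}{32}\Big)\sum_iq^{-i}c_i^2. \tag{15}
$$

Finally, give each index the weight $q^{-r}$, where $r$ is its position in its group. These weights lie in $[1/C,1]$ because $M\le C\mu$. By (11) and (15), condition (ii) holds with

$$
\varrho=\sqrt{1-\varepsilon/32}+C\mu^{-1/4},
$$

which is below one for large $\mu$. ∎

### D. Proof of Theorem 1

*Unequal headways.* Let $I$ attain its maximum at $\omega_0$. Proposition 1 and (6) give

$$
h^\star\ge\frac{\eta}{\omega_0}\ln|\Lambda(j\omega_0)|^2=\frac{2\eta I_0+o(1)}{\mu}.
$$

For the upper bound, we check (8) with $J=I_0$. Its first inequality is equivalent to

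$$
2I_0\omega_0|\Delta(j\omega)|^2-\kappa\omega^2(\omega^2+\omega_0^2)\ge0 .
$$

The left side is a cubic in $X=\omega^2$ with positive leading and constant coefficients. It has a double root at $X=\omega_0^2$, because both sides of that first inequality have value $I_0$ and derivative zero at $\omega_0$. It therefore equals $(X-\omega_0^2)^2(aX+b)$ with $a,b>0$, as required.

The other two inequalities in (8) hold for some $\beta$, since $T$ is stable and strictly proper and $S=s^2(1+\tau s)/\Delta$. Proposition 3 now gives

$$
\limsup_{\mu\to\infty}\mu h^\star\le\frac{2\eta I_0}{1-\varepsilon}+\varepsilon .
$$

Let $\varepsilon\to0$.

*A common headway.* Applying Proposition 1 at the maximiser of $I(\omega)/\omega$ gives $\liminf\mu(h^{\rm com})^2\ge2I_1$. For the other direction we use the following criterion.

**Lemma 2.** Suppose that $|\Lambda(j\omega)|^2\le1+h_0^2\omega^2$ for all $\omega$, and let $h>h_0\ge0$. Define

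$$
D(\omega)=\frac{2|S(j\omega)|\,|1+jh\omega|}{(h^2-h_0^2)\,|\omega|\,(\mu^2+\omega^2)} .
$$

If $\frac{\mu}{2\pi}\int_{\mathbb R}D^2\,d\omega<(1-1/\sqrt2)^2$, then the common headway $h$ gives $\mathcal L_2$ string stability in expectation.

*Proof.* We have

$$
|1+jh\omega|-|\Lambda(j\omega)|\ge\frac{(h^2-h_0^2)\omega^2}{2|1+jh\omega|}.
$$

This gives condition (i) of Proposition 2 with $M=1$. Summing the geometric series in (5) shows that the off-diagonal part of $\Phi(j\omega)$ has norm at most $D(\omega)$. The diagonal part satisfies $\mu\|c/(s+\mu)\|^2=|c|^2/2$. The triangle inequality gives condition (ii) with unit weights. ∎

Take $h_0^2=b_0/\mu$ and $h^2=b_1/\mu$, where $2I_1<b_0<b_1$. By (7), the first hypothesis of Lemma 2 holds for large $\mu$. Since $|S|/|\omega|\le C/(1+|\omega|)$,

$$
D(\omega)\le\frac{C}{\mu(1+|\omega|)}+\frac{C\sqrt\mu}{\mu^2+\omega^2},
$$

with $C$ independent of $\mu$. Hence $\mu\int D^2=O(1/\mu)$, and the lemma applies. Letting $b_1\downarrow2I_1$ completes the proof. ∎

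### E. Proof of Theorem 2

**Lower bounds.** For $z,y>0$, define

$$
P=1+zy,\qquad R=\frac y2\sqrt{1+z^2},\qquad F(z,y)=\frac{\big(\sqrt{P+R^2}+R\big)^2}{1+y^2}.
$$

The function $F$ increases with $z$. Put $f=z+y(1+z^2)/2$. Then $(1+z^2)(P+R^2)=1+f^2$, so

$$
(1+y^2)F=1+y\big(f+\sqrt{1+f^2}\big). \tag{16}
$$

Bounding the square root below by $f$ gives

$$
F-1\ge\frac{2zy+z^2y^2}{1+y^2}\ge\min\{2zy,z^2\}. \tag{17}
$$

The next lemma eliminates the gains.

**Lemma 3.** For any admissible gains, there is $\omega_1>0$ such that $|\Lambda(j\omega_1)|^2\ge F(\tau\omega_1,\omega_1/\mu)$.

*Proof.* For $\omega>0$ we have $1/T(j\omega)=1+B(j-\zeta)$, where

$$
B=\frac{\kappa\omega^3}{k_p^2+k_d^2\omega^2}>0,\qquad \zeta=\frac{k_p+k_d\tau\omega^2}{\kappa\omega}>\tau\omega .
$$

Let $\vartheta=\arg(1/T)\in(0,\pi)$. This angle is continuous in $\omega$. It tends to $0$ as $\omega\to0$ and to $\pi$ as $\omega\to\infty$. Multiplication by $1/T$ verifies the identity

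$$
2T=1-j\zeta+(1+j\zeta)e^{-2j\vartheta}.
$$

With $y=\omega/\mu$, it follows that

$$
(1+jy)\Lambda=1+jyT=\Big(1+\frac{\zeta y}{2}+\frac{jy}{2}\Big)+\frac y2(j-\zeta)e^{-2j\vartheta}.
$$

The first summand has argument in $(0,\pi/2)$, and this argument tends to zero as $\omega\to0$. The second has the continuous argument $\arg(j-\zeta)-2\vartheta$, where $\arg(j-\zeta)\in(\pi/2,\pi)$. The second argument exceeds the first for small $\omega$ and is negative for large $\omega$. The two therefore agree at some $\omega_1$.

At that frequency the moduli add. They are $\sqrt{P+R^2}$ and $R$, evaluated at $z=\zeta$. Thus $|\Lambda|^2=F(\zeta,y)\ge F(\tau\omega_1,y)$. ∎

For a common headway, Proposition 1, Lemma 3 and (17) give $h^2\ge\min\{2\tau/\mu,\tau^2\}$. This is the lower bound in (ii). For (i) we need one more inequality.

**Lemma 4.** If $z/\eta\le y\le2z$, then $\ln F(z,y)\ge\Psi(z)$.

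*Proof.* For $z\ge z_*$, this follows from (17), because $2y\ge z$.

Let $z<z_*$ and put $L=e^{z/\eta}$. The number $\sqrt{P+R^2}+R$ is the positive root of $r^2-2Rr-P$. Therefore $F\ge L$ is equivalent to

$$
\sqrt{L(1+z^2)(1+y^{-2})}+zy^{-1}-(L-1)y^{-2}-L\ge0 .
$$

For fixed $z$, the left side is concave in $y^{-2}$. It suffices to check the endpoints $y=z/\eta$ and $y=2z$. We use

$$
e^r\le1+r+0.5r^2+0.27r^3,\qquad 0\le r\le1.6. \tag{18}
$$

This holds because $(e^r-1-r-r^2/2)/r^3$ is increasing and is below $0.27$ at $r=1.6$.

First let $y=z/\eta$. Then $y<1.6$ and $z\ge1.24y$. Hence $f\ge1.74y+0.76y^3$ and $\sqrt{1+f^2}\ge1+1.5y^2$. By (16) and (18),

$$
(1+y^2)(F-L)\ge y^2(0.24+0.23y+0.26y^2-0.27y^3).
$$

The last bracket, divided by $y^3$, is decreasing and is positive at $y=1.6$. So $F\ge L$.

Now let $y=2z$. Then $z<2$ and $f=2z+z^3$. We have $\sqrt{1+f^2}\ge0.6+0.8f$, and (18) gives $L\le1+0.81z+0.33z^2+0.15z^3$. Hence

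$$
\begin{aligned}
(1+y^2)(F-L)&\ge0.39z+2.87z^2-3.39z^3+2.28z^4-0.6z^5\\
&\ge z^2(2.87-3.39z+1.08z^2).
\end{aligned}
$$

The last quadratic has negative discriminant, so again $F\ge L$. ∎

Suppose that $\mu\tau\ge1/2$, and set $h_{\min}=\min\{\tau,\eta/\mu\}$. Then $1/2\le\mu h_{\min}\le\eta$. Proposition 1, Lemma 3, monotonicity of $F$ in $z$, and Lemma 4 give

$$
\Psi(\bar h\omega_1)\ge\ln F(h_{\min}\omega_1,\omega_1/\mu)\ge\Psi(h_{\min}\omega_1).
$$

Thus $\bar h\ge h_{\min}$, which is the lower bound in (i).

**The upper bound $\eta/\mu$.** Fix $\delta\in(0,1/2)$. Choose $k_d=k$ and $k_p=\delta k^2$, with $0<k\le\delta/\tau$. These gains are admissible. The change of time $t'=kt$ rescales the state components by constants, so it preserves Definition 1. It maps

$$
(\tau,k_p,k_d,\mu,h_i)\mapsto(k\tau,\delta,1,\mu/k,kh_i).
$$

In the new variables, $\kappa\le1$ and

$$
|\Delta(j\omega)|^2\ge\delta^2+(1-2\delta)(\omega^2+\omega^4)+(k\tau)^2\omega^6 .
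$$

Hence (8) holds with $\omega_0=1$, $J=1/(2-4\delta)$, and a constant $\beta$ that depends only on $\delta$.

The threshold $\mu_0$ of Proposition 3 is therefore independent of $k$, and $\mu/k$ exceeds it for small $k$. In the original time scale, the resulting mean headway is at most $H/(kM)+\varepsilon/\mu$. As $k\to0$, this tends to

$$
\frac1\mu\left(\frac{\eta}{(1-\varepsilon)(1-2\delta)}+\varepsilon\right).
$$

Letting $\varepsilon,\delta\to0$ gives $\inf h^\star\le\eta/\mu$.

**The upper bound $\tau$.** Fix $k_p>0$ and $h>h_0>\tau$, and let $k_d\to\infty$. From (6),

$$
\frac{|\Lambda|^2-1}{\omega^2}=\frac{\omega^2\big[2\mu\kappa+2k_p+\omega^2(2k_d\tau-1-\tau^2\omega^2)\big]}{(\mu^2+\omega^2)|\Delta|^2}. \tag{19}
$$

If $\omega^2\le k_d/(2\tau)$, then $|\Delta|\ge k_d|\omega|/2$. So (19) is bounded above by $O(1/k_d)$, uniformly on this range.

For the remaining frequencies, put $b=k_d-\tau\omega^2$. Uniformly on this range,

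$$
|\Delta|^2\ge(1-o(1))\,\omega^2(\omega^2+b^2).
$$

The bracket in (19), divided by $\omega^2$, is at most

$$
O(1)+\tau^2\omega^2+2\tau b-1\le O(1)+\tau^2(\omega^2+b^2).
$$

The supremum of (19) is therefore at most $\tau^2+o(1)$. Hence the first hypothesis of Lemma 2 holds for large $k_d$.

Moreover, $D(\omega)\le C|\omega|/|\Delta(j\omega)|$, with $C$ independent of $k_d$. The standard third-order $\mathcal H_2$ formula gives $\|s/\Delta\|^2=1/(2\kappa)\to0$, so the second hypothesis holds as well. Letting $h\downarrow\tau$ proves $\inf h^\star\le\inf h^{\rm com}\le\tau$. ∎
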